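# Sharp Error Bounds for Totally Nonnegative Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the error constant of Chen and Xiang can be for a linear complementarity problem whose matrix $M$ is nonsingular and totally nonnegative. Fix bounds $\|M\|_p\le\alpha$ and $\|M^{-1}\|_p\le\beta$, and let $\lambda=\alpha\beta$. For every $p\in[1,\infty]$, the worst error constant in dimension $n$ is bounded if $\lambda<3+2\sqrt2$, has order $n$ at this value, and has order $\big((\lambda-1)/(2\sqrt\lambda)\big)^n$ above it. Below the threshold we find the best dimension-free constant in the maximum norm. For the finite sections of a totally nonnegative Toeplitz matrix, with the norm bounds imposed on all sections, the threshold is $e^\pi$ and the growth factor above it is $(\log\lambda)/\pi$. We also give a componentwise error bound for every nonsingular totally nonnegative matrix, which uses only the three central diagonals of $M$ and $M^{-1}$.

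**Keywords** error bounds · linear complementarity problems · totally nonnegative matrices · condition number

**Mathematics Subject Classification (2020)** 90C33 · 15B48 · 65F35

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a zero $x^*$ of the natural residual
$$r(x)=\min(x,Mx+q),$$
the minimum being taken in each component. We are concerned with two classes of matrices.

A *P-matrix* is a square matrix whose principal minors are all positive.

A *totally nonnegative* (TN) matrix is a matrix whose minors are all nonnegative.

Nonsingular TN matrices occur as spline collocation matrices and as flexibility matrices of strings and beams. They are P-matrices [1, 11], so $x^*$ exists and is unique for each $q$ [7].

For a P-matrix, Chen and Xiang [4] showed that for each $x$ there is $D=\operatorname{diag}(d)$, $d\in[0,1]^n$, with
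$$r(x)=(I-D+DM)(x-x^*).\tag{1.1}$$
This gives the error bound
$$\|x-x^*\|_p\le\kappa_p(M)\|r(x)\|_p,\qquad \kappa_p(M):=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_p,\tag{1.2}$$
which improves that of Mathias and Pang [14]. For an H-matrix with positive diagonal part $\Lambda$ and comparison matrix $\tilde M$, they also proved
$$\kappa_p(M)\le\|\tilde M^{-1}\max(\Lambda,I)\|_p.\tag{1.3}$$
Estimates are now available for many classes defined by dominance conditions, such as B-matrices and Nekrasov matrices; see [12, 13] and the references there. The maximum in (1.2) is attained at a vertex of the cube [9, 17]. The analogous constant for absolute value equations is NP-hard to compute for $p=1,\infty$ [17].

For an M-matrix, (1.3) gives $\kappa_p(M)\le\max(1,\|M\|_p)\|M^{-1}\|_p$. Thus the complementarity problem is about as well conditioned as a linear system with the same matrix, whatever the dimension. The same holds for symmetric positive definite matrices and $p=2$, by eigenvalue interlacing; compare [5]. It fails for general P-matrices: $\begin{pmatrix}\epsilon&1\\-1&\epsilon\end{pmatrix}$ has Euclidean condition number $1$ and $\kappa_2\ge1/\epsilon$.

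We ask whether it holds for TN matrices. The answer depends on the size of the condition number. For $\alpha,\beta>0$ with $\alpha\beta\ge1$, put
$$\lambda=\alpha\beta,\qquad\theta=\frac{\lambda-1}{2\sqrt\lambda},\qquad\sigma_n(t)=1+t+\cdots+t^{n-1}.$$
Let $K_p(n,\alpha,\beta)$ be the supremum of $\kappa_p(M)$ over all nonsingular TN matrices of order $n$ with
$$\|M\|_p\le\alpha,\qquad\|M^{-1}\|_p\le\beta.\tag{1.4}$$
We prove that, for all $n$ and all $p\in[1,\infty]$,
$$\tfrac18\min(\sqrt\lambda,\beta)\,\sigma_n(\theta)\le K_p(n,\alpha,\beta)\le8\max(\sqrt\lambda,\beta)\,\sigma_n(\theta).\tag{1.5}$$
When $\alpha=\beta$, the two sides differ by an absolute factor. Since $\theta$ increases with $\lambda$ and equals $1$ at $\lambda=3+2\sqrt2$, a dimension-free error bound exists exactly when $\lambda<3+2\sqrt2$. The growth is linear at this value and exponential above it.

If $\lambda<3+2\sqrt2$ and $p=\infty$, the best dimension-free constant is
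$$\sup_nK_\infty(n,\alpha,\beta)=\max\Big\{1,\ \beta,\ \frac{(\lambda+1)(\lambda-1+2\beta)}{6\lambda-\lambda^2-1}\Big\}.\tag{1.6}$$

If the Toeplitz matrices $T_n=(\varphi_{j-i})_{i,j=1}^n$ are nonsingular, TN and satisfy (1.4) for every $n$, then
$$\kappa_p(T_n)\le80\max(\lambda,\beta)\,\sigma_n(\omega),\qquad\omega=\frac{\log\lambda}{\pi}.\tag{1.7}$$
The order in $n$ is again best possible, so for such families the threshold is $e^\pi$.

The upper bound in (1.5) comes from a computable componentwise bound, Theorem 2.1, which plays the role of (1.3) for TN matrices. Section 2 contains all the upper bounds. Section 3 gives the examples that prove their sharpness and compares Theorem 2.1 with (1.3).

We know of no earlier estimate of $\kappa_p(M)$ that uses total nonnegativity. Choudhury [6] characterized total positivity through complementarity problems. De Boor, Jia and Pinkus [2] studied the inverses of contiguous sections of infinite TN matrices, whereas (1.2) involves all principal submatrices. Our estimate (2.7) resembles the decay bounds for inverses of band matrices in [8], but it needs no bandedness and is uniform in $D$.

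**Notations:** We write $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$ and $J=\operatorname{diag}((-1)^i)$, and $e_i$ is the $i$th unit vector. Inequalities and absolute values of matrices are entrywise. $M[S,Q]$ is the submatrix with rows $S$ and columns $Q$, both in increasing order. We use $0^0=1$ and the standard inequality $\|A\|_p\le\max(\|A\|_1,\|A\|_\infty)$.

## 2 New error bounds

We use four classical facts; see [1, 11].

- **(T1)** Products of TN matrices are TN, and nonsingular TN matrices are P-matrices.
- **(T2)** If $M$ is nonsingular and TN, then $JM^{-1}J=|M^{-1}|$ is TN.
- **(T3)** If $A$ is a square TN matrix and $A(i)$ is obtained by deleting row and column $i$, then $\det A\le A_{ii}\det A(i)$.
- **(T4)** A nonsingular TN matrix is a positive diagonal matrix times a product of matrices $I+\tau e_ke_l^T$ with $\tau>0$ and $|k-l|=1$. A unit upper triangular TN matrix is a product of such factors with $l=k+1$.

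The first lemma is a form of the known reduction to vertices.

**Lemma 2.1** *If $M$ is a P-matrix and $d\in[0,1]^n$, then $(I-D+DM)^{-1}$ is a convex combination of the corresponding inverses with $d\in\{0,1\}^n$.*

*Proof* The determinant and the adjugate of $I-D+DM$ are affine in each $d_i$. Hence both are averages of their values at the vertices, with the same nonnegative weights. At a vertex the determinant is a principal minor of $M$, so it is positive. Dividing the adjugate by the determinant gives the claim. ∎

The vertices are described by principal pivot transforms [7]. Let $S\subseteq N$ and $y=Mx$, and set
$$(u_i,v_i)=(y_i,x_i)\ \text{ for }i\in S,\qquad(u_i,v_i)=(x_i,y_i)\ \text{ for }i\notin S.$$
If $d$ is the indicator vector of $S$, then $u=(I-D+DM)x$. So there is a unique matrix $W^S=W^S(M)$ with $v=W^Su$ for all $x$. Row $i$ of $(I-D+DM)^{-1}$ is row $i$ of $W^S$ if $i\in S$, and it is $e_i^T$ otherwise.

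For $i,j\notin S$, the Schur complement formula gives
$$W^S_{ij}=(-1)^{s(i,j)}\,\frac{\det M[S\cup\{i\},S\cup\{j\}]}{\det M[S,S]},\tag{2.1}$$
where $s(i,j)$ counts the elements of $S$ strictly between $i$ and $j$. Let $W=W^S$, and let $W'$ be the transform obtained by moving one index $l$ into or out of $S$. Exchanging $u_l$ and $v_l$ gives, for $i,j\ne l$,
$$W'_{ll}=\frac1{W_{ll}},\quad W'_{il}=\frac{W_{il}}{W_{ll}},\quad W'_{lj}=-\frac{W_{lj}}{W_{ll}},\quad W'_{ij}=W_{ij}-\frac{W_{il}W_{lj}}{W_{ll}}.\tag{2.2}$$
By (2.1) and (2.2), every $W^S$ has a positive diagonal.

**Lemma 2.2** *Let $M$ be nonsingular and TN, and let $S\subseteq N$.*

*(i) Let $|i-j|\le1$. Then $|W^S_{ij}|\le M_{ij}$ if $i,j\notin S$, and $|W^S_{ij}|\le|M^{-1}|_{ij}$ if $i,j\in S$.*

*(ii) Let $l$ lie strictly between $i$ and $j$, and put $S^+=S\cup\{l\}$, $S^-=S\setminus\{l\}$. Then*
$$|W^S_{ij}|\le|W^{S^+}_{il}|\,|W^{S^-}_{lj}|=|W^{S^-}_{il}|\,|W^{S^+}_{lj}|.$$

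*Proof* (i) Let $i,j\notin S$. No element of $S$ lies between $i$ and $j$, so $M_{ij}$ is a diagonal entry of the TN matrix $M[S\cup\{i\},S\cup\{j\}]$. The first claim follows from (2.1) and (T3). The second follows from the first, (T2) and
$$W^S(M)=W^{N\setminus S}(M^{-1})=J\,W^{N\setminus S}(|M^{-1}|)\,J.$$

(ii) By (2.2), moving $j$ into $S$ keeps the sign of the $(i,j)$ entry, and moving $i$ into $S$ reverses it. Together with (2.1), this shows that $(-1)^{s(i,j)}W^S_{ij}$ is nonnegative for $i\notin S$ and nonpositive for $i\in S$. Moving $l$ changes $s(i,j)$ by one, so $W_{ij}W'_{ij}\le0$. Therefore
$$|W_{ij}|\le|W_{ij}-W'_{ij}|=\frac{|W_{il}||W_{lj}|}{W_{ll}}=|W'_{il}||W_{lj}|=|W_{il}||W'_{lj}|.\qquad∎$$

Define matrices $H$ and $H'$ by recursion on $|i-j|$:
$$\begin{aligned}H_{ii}&=\max(1,|M^{-1}|_{ii}),&H'_{ii}&=\max(1,M_{ii}),\\ H_{ij}&=|M^{-1}|_{il}\,H'_{lj},&H'_{ij}&=M_{il}\,H_{lj}\qquad(i\ne j),\end{aligned}\tag{2.3}$$
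where $l=i+\operatorname{sgn}(j-i)$. Thus $H_{ij}$ is a product along the path from $i$ to $j$, with factors taken alternately from $|M^{-1}|$ and $M$. For instance,
$$H_{14}=|M^{-1}|_{12}\,M_{23}\,|M^{-1}|_{34}\max(1,M_{44}).$$

**Theorem 2.1** *Let $M$ be nonsingular and TN. Then*
$$|(I-D+DM)^{-1}|\le H\quad\text{for all }d\in[0,1]^n.\tag{2.4}$$
*Consequently $\kappa_p(M)\le\|H\|_p$, and $|x-x^*|\le H|r(x)|$ for all $x$ and $q$.*

*Proof* We show by induction on $|i-j|$ that, for every $S$,
$$|W^S_{ij}|\le H_{ij}\ \text{ if }i\in S,\qquad|W^S_{ij}|\le H'_{ij}\ \text{ if }i\notin S.\tag{2.5}$$
For $i=j$ this follows from Lemma 2.2(i). Let $i\ne j$ and $i\in S$. Take $l$ as in (2.3), and put $S^+=S\cup\{l\}$ and $S^-=S\setminus\{l\}$.

If $l=j$, then by (2.2) the number $|W^S_{ij}|$ equals either $|W^{S^+}_{ij}|$ or $|W^{S^+}_{ij}|W^{S^-}_{jj}$. By Lemma 2.2(i), both are at most $|M^{-1}|_{ij}\max(1,M_{jj})=H_{ij}$.

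If $l\ne j$, then Lemma 2.2 and the induction hypothesis give
$$|W^S_{ij}|\le|W^{S^+}_{il}|\,|W^{S^-}_{lj}|\le|M^{-1}|_{il}H'_{lj}=H_{ij}.$$
For $i\notin S$, interchange $S^+$ with $S^-$, $M$ with $|M^{-1}|$, and $H$ with $H'$. This proves (2.5).

Since $H\ge I$, (2.4) holds at the vertices, and Lemma 2.1 extends it to the cube. The last assertions follow from (1.1) and (1.2). ∎

**Remark 1.** Once the three central diagonals of $M^{-1}$ are known, $H$ is found in $O(n^2)$ operations. The left side of (2.4) is unchanged when $M$ is replaced by $\Sigma M\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. So the results of this section extend to such matrices, and by (T2) to inverses of TN matrices.

Bounding each factor of $H_{ij}$ by a norm would give the growth factor $\sqrt\lambda$ per step, which is never below $1$. The next lemma replaces it by $\theta$.

**Lemma 2.3** *Let $B$ be a nonsingular matrix with $|B^{-1}|\le B$ and $\|B\|_p\le\mu$. Put $X=\frac12(B-B^{-1})$. Then $X\ge0$, and for all $i,j$ and $m\ge0$,*
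$$(X^m)_{ij}\le4\Big(\frac{\mu-\mu^{-1}}2\Big)^m.$$

*Proof* The hypothesis gives $X\ge0$, $B+B^{-1}\ge0$ and $\mu\ge1$. Fix $\nu>\mu$, and set
$$t=\tfrac12(\nu-\nu^{-1}),\qquad G=(\nu I-B)^{-1},\qquad Z=(\nu I+B)G=2\nu G-I.$$
The Neumann series shows that $G\ge I/\nu$. Hence $\nu G\le Z\le2\nu G$. From $2(tI-X)=(I+\nu^{-1}B^{-1})(\nu I-B)$ we obtain
$$2(tI-X)Z=(\nu+\nu^{-1})I+B+B^{-1}\ge0.$$
So $XZ\le tZ$, and by induction $X^mZ=ZX^m\le t^mZ$. Keeping one term in the $(i,j)$ entry of each of these two products, we find
$$(X^m)_{ij}G_{jj}\le2t^mG_{ij},\qquad G_{ii}(X^m)_{ij}\le2t^mG_{ij}.\tag{2.6}$$

We claim that $G_{ij}\le G_{ii}+G_{jj}$. This is clear for $i=j$. For $i\ne j$, let $z=G(e_j-e_i)\ne0$, so that $Bz=\nu z+e_i-e_j$. Suppose $z_i\ge z_j$. Then $\nu z$ is a convex combination of $Bz$ and the vector obtained from $Bz$ by exchanging components $i$ and $j$. This gives $\nu\|z\|_p\le\|Bz\|_p\le\mu\|z\|_p$, which is impossible. Hence $z_i<z_j$, that is, $G_{ij}-G_{ii}<G_{jj}-G_{ji}$, and the claim follows.

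Adding the inequalities (2.6) now gives $(X^m)_{ij}\le4t^m$. Let $\nu\downarrow\mu$. ∎

**Theorem 2.2** *Let $M$ be nonsingular and TN, and suppose that (1.4) holds for some $p\in[1,\infty]$. Then, for all $d\in[0,1]^n$ and $i,j\in N$,*
$$|(I-D+DM)^{-1}|_{ij}\le H_{ij}\le4\max(\sqrt\lambda,\beta)\,\theta^{|i-j|}.\tag{2.7}$$
*In particular, $\kappa_p(M)\le\|H\|_p\le8\max(\sqrt\lambda,\beta)\,\sigma_n(\theta)$.*

*Proof* Let $t=\sqrt{\alpha/\beta}$. By (T2), the following matrices are inverse to each other:
$$B=\begin{pmatrix}0&t|M^{-1}|\\t^{-1}M&0\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}0&tM^{-1}\\t^{-1}JMJ&0\end{pmatrix}.$$
We have $|B^{-1}|=B$. Since $|M^{-1}|$ and $M^{-1}$ have the same $p$-norm, $\|B\|_p\le\sqrt\lambda$. In each block, $X=\frac12(B-B^{-1})$ keeps those entries of $B$ whose row and column indices within the block differ by an odd number.

Let $m=|i-j|$, and let $P$ be the product of the $m$ off-diagonal factors in $H_{ij}$. If $m$ is even, $P$ is one term in the expansion of an entry of $X^m$. If $m$ is odd, the same is true of $tP$. All terms are nonnegative, so Lemma 2.3 with $\mu=\sqrt\lambda$ gives
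$$H_{ij}\le4\theta^m\max(1,\beta)\quad(m\text{ even}),\qquad H_{ij}\le4\theta^m\,t^{-1}\max(1,\alpha)\quad(m\text{ odd}).$$
Since $t^{-1}=\beta/\sqrt\lambda\le\beta$ and $t^{-1}\alpha=\sqrt\lambda\ge1$, we obtain (2.7). The last assertion follows by bounding the row and column sums of $H$. ∎

**Remark 2.** The reciprocal of the Mathias–Pang constant $c(M)=\min_{\|x\|_\infty=1}\max_ix_i(Mx)_i$ has the same threshold. Let $x$ attain this minimum. Each segment between $x_i$ and $(Mx)_i$ contains a point of modulus at most $\sqrt{c(M)}$, so $1/c(M)\le\kappa_\infty(M)^2$. Conversely, $\kappa_\infty(M)\le\max(1,\|M\|_\infty)/c(M)$ by [4, Theorem 2.3].

Below the threshold, a comparison argument along the factorization (T4) gives the best constant in the maximum norm.

**Theorem 2.3** *Let $M$ be nonsingular and TN. Suppose that (1.4) holds with $p=\infty$ and $\lambda<3+2\sqrt2$. Then*
$$\kappa_\infty(M)\le a:=\max\Big\{1,\ \beta,\ \frac{(\lambda+1)(\lambda-1+2\beta)}{6\lambda-\lambda^2-1}\Big\}.\tag{2.8}$$

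*Proof* Let $\phi(t)=\frac12((\lambda-1)t+\lambda+1)$ and $b=\max(1,\phi(a)/\beta)$. The affine map $t\mapsto\phi(\phi(t)/\beta)/\alpha$ has slope $\theta^2<1$, and its fixed point is the third number in (2.8). So its value at $a$ is at most $a$. Using also $\phi(1)=\lambda$, we get
$$a\ge\max(1,\beta),\quad b\ge\max(1,\alpha),\quad\phi(a)\le\beta b,\quad\phi(b)\le\alpha a.\tag{2.9}$$

By Lemma 2.1 it suffices to fix $S\subseteq N$ and a vector $x$ with
$$|x_i|\le1\ \text{ for }i\notin S,\qquad|(Mx)_i|\le1\ \text{ for }i\in S,$$
and to show that $\|x\|_\infty\le a$. Write $M=\Delta E_m\cdots E_1$ as in (T4), and define
$$x^s=E_s\cdots E_1x,\qquad f^s=E_s\cdots E_1e,\qquad g^s=\beta^{-1}E_{s+1}\cdots E_m\Delta^{-1}e$$
for $0\le s\le m$. The vectors $f^s$ and $g^s$ are positive, $f^s$ is nondecreasing in $s$, and $g^s$ is nonincreasing. Since $JE_s^{-1}J=E_s$, we have $g^0=\beta^{-1}|M^{-1}|e\le f^0$. Also $f^m=\Delta^{-1}Me\le\lambda g^m$. Hence
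$$g^s\le f^s\le\lambda g^s\quad\text{for all }s.\tag{2.10}$$

Suppressing the superscript $s$, put
$$\xi=\frac{(a+1)f-(a-1)g}2,\qquad\hat\xi=\frac{(a+1)f+(a-1)g}2,$$
$$\eta=\frac{\lambda(b+1)g-(b-1)f}{2\alpha},\qquad\hat\eta=\frac{\lambda(b+1)g+(b-1)f}{2\alpha}.$$
By (2.10), $\xi\ge f>0$ and $\eta\ge\beta g>0$. We claim that
$$\max(\xi,\eta)\le\min(\hat\xi,\hat\eta).\tag{2.11}$$
Only $\xi\le\hat\eta$ and $\eta\le\hat\xi$ need proof. Both are linear and homogeneous in $(f_i,g_i)$, so by (2.10) it is enough to test the points $(1,1)$ and $(\lambda,1)$. There we have
$$\begin{aligned}(1,1):&\quad\xi=1,&&\hat\eta\ge b/\alpha,&&\eta=\phi(b)/\alpha,&&\hat\xi=a,\\(\lambda,1):&\quad\xi=\phi(a),&&\hat\eta=\beta b,&&\eta=\beta,&&\hat\xi\ge a.\end{aligned}$$
Thus (2.11) follows from (2.9).

Let $z^s_i=\xi^s_i$ for $i\notin S$ and $z^s_i=\eta^s_i$ for $i\in S$, and let $\rho=\max_{i,s}|x^s_i|/z^s_i$. If $E_s=I+\tau e_ke_l^T$, then step $s$ changes only the $k$th components, and
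$$x^s_k-x^{s-1}_k=\tau x^s_l,\qquad\xi^s_k-\xi^{s-1}_k=\tau\hat\xi^s_l,\qquad\eta^{s-1}_k-\eta^s_k=\tau\hat\eta^s_l.$$
By (2.11),
$$|x^s-x^{s-1}|\le\rho\min(\xi^s-\xi^{s-1},\ \eta^{s-1}-\eta^s).$$
For $i\notin S$ we have $|x^0_i|\le\xi^0_i$, and we sum this inequality forward from $0$. For $i\in S$ we have $|x^m_i|\le\Delta_{ii}^{-1}\le\eta^m_i$, and we sum backward from $m$. The results are
$$|x^s_i|\le\rho\xi^s_i-(\rho-1)\xi^0_i\quad(i\notin S),\qquad|x^s_i|\le\rho\eta^s_i-(\rho-1)\eta^m_i\quad(i\in S).$$
If $\rho>1$, these contradict the definition of $\rho$. Hence $\rho\le1$, and $|x|\le z^0\le\hat\xi^0\le ae$. ∎

We turn to Toeplitz matrices. The next lemma reduces the problem to the triangular case. Inequality (2.13) in its proof belongs to the family of inequalities between products of minors studied by Skandera [16]; we include a direct argument. Index sets of equal size are regarded as increasing tuples and compared componentwise.

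**Lemma 2.4** *Let $M=UL$, where $U$ is unit upper triangular, $L$ is lower triangular, and both are TN. If $Q'\le Q$, then*
$$\det M[Q',Q]\le\det U[Q',Q]\,\det M[Q,Q].\tag{2.12}$$

*Proof* We first show that
$$\det U[Q',V]\le\det U[Q',Q]\,\det U[Q,V]\quad\text{if }Q'\le Q\le V.\tag{2.13}$$
Write $U=E_1\cdots E_m$ with $E_s=I+\tau_se_{k_s}e_{k_s+1}^T$. By the Cauchy–Binet formula, $\det U[Q',V]$ is the total weight of the chains $Q'=V_0,V_1,\dots,V_m=V$ of the following kind. Step $s$ either changes nothing, with weight $1$, or replaces an entry $k_s$ by $k_s+1$, with weight $\tau_s$. The weight of a chain is the product of the weights of its steps.

Map such a chain to the two chains $\min(V_s,Q)$ and $\max(V_s,Q)$. The first runs from $Q'$ to $Q$, and the second from $Q$ to $V$. Each replacement occurs in exactly one of them, so the product of their weights is the original weight. The map is injective because $V_s=\min(V_s,Q)+\max(V_s,Q)-Q$. This proves (2.13).

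Now $\det L[V,Q]$ is nonnegative, and it vanishes unless $V\ge Q$. Multiply (2.13) by this minor and sum over $V\ge Q$ to obtain (2.12). ∎

Two classical results are needed. Let $(\varphi_j)_{j\in\mathbb Z}$ be nonzero and absolutely summable, and put $\varphi(z)=\sum_j\varphi_jz^j$ and $T_n(\varphi)=(\varphi_{j-i})_{i,j=1}^n$.

- **(T5)** If $\sup_n\|T_n(\varphi)^{-1}\|_2\le\beta$, then $|\varphi|\ge1/\beta$ on the unit circle, and $\varphi$ has winding number zero [3, Chapters 1 and 2].
- **(T6)** All $T_n(\varphi)$ are TN if and only if $\varphi(z)=Cz^k\psi_+(z)\psi_-(1/z)$ on the unit circle, where $C>0$, $k\in\mathbb Z$, and each of $\psi_\pm$ has the following form (Edrei [10]):
$$\psi(z)=\exp(\gamma z)\prod_m\frac{1+a_mz}{1-b_mz},\qquad\gamma,a_m\ge0,\quad0\le b_m<1,\quad\sum_m(a_m+b_m)<\infty.$$

**Theorem 2.4** *Let $p\in[1,\infty]$. Suppose that, for every $n$, the matrix $T_n=(\varphi_{j-i})_{i,j=1}^n$ is nonsingular, TN and satisfies (1.4). Then, with $\omega=(\log\lambda)/\pi$,*
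$$\kappa_p(T_n)\le80\max(\lambda,\beta)\,\sigma_n(\omega).$$

*Proof* We first factor the symbol. From $e^TT_ne\le n\alpha$ we get $\sum_j\varphi_j\le\alpha$. Reversing the order of the indices turns $T_n$ into its transpose, so
$$\|T_n^{-1}\|_2^2\le\|(T_n^{-1})^T\|_p\|T_n^{-1}\|_p\le\beta^2.$$
Thus (T5) and (T6) apply. No $a_m$ equals $1$, since $\varphi(-1)\ne0$. The finitely many factors with $a_m>1$ can be moved between $\psi_+$ and $\psi_-$ by the identity $1+az=az(1+a^{-1}z^{-1})$. We may therefore assume that all $a_m<1$. Then $k$ is the winding number, so $k=0$.

Both ratios $\psi_\pm(1)/\psi_\pm(-1)$ are at least $1$, and their product is $\varphi(1)/\varphi(-1)\le\lambda$. Taking logarithms, we find that the parameters of $\psi_+$ satisfy
$$\gamma+\sum_m(\operatorname{artanh}a_m+\operatorname{artanh}b_m)\le\frac{\pi\omega}2.\tag{2.14}$$

Next we treat the triangular factor. Put $\rho=\max(\omega,0.95)$. For $0\le t<1$,
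$$\arcsin(t/\rho)\le\rho^{-1}\operatorname{artanh}t\quad\text{if }t^2+\rho^{-2}\le2.\tag{2.15}$$
Indeed, the condition gives $1-s^2/\rho^2\ge(1-s^2)^2>0$ for $0\le s\le t$. So $t<\rho$, and (2.15) follows by comparing derivatives. The condition holds for $t=a_m$ and $t=b_m$. This is clear if $\omega\ge1$. If $\omega<1$, then $t<\tanh(\pi/2)<0.92$ by (2.14), while $\rho^{-1}<1.06$.

For $|z|=1$, (2.14) and (2.15) now give
$$|\arg\psi_+(z/\rho)|\le\frac\gamma\rho+\sum_m\Big(\arcsin\frac{a_m}\rho+\arcsin\frac{b_m}\rho\Big)\le\frac\pi2.$$
Let $U=T_n(\psi_+)$ and $\hat U=(\rho^{i-j}U_{ij})$. The symbol of $\hat U$ is $\psi_+(z/\rho)$, which has nonnegative real part. Hence $x^T\hat Ux\ge0$ for all $x$. In the definition of the pivot transform we have $u^Tv=x^Ty$, so $u^TW^Q(\hat U)u\ge0$ for all $u$ and $Q$.

The matrix $W^Q(\hat U)$ is unit upper triangular. Taking $u=e_i\pm e_j$ shows that its entries have modulus at most $2$. Pivot transforms commute with diagonal similarities, so
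$$|W^Q_{ij}(U)|\le2\rho^{\,j-i}\quad\text{for }i<j.\tag{2.16}$$

We now pass from $U$ to $T_n$. Let $i<j$, $i\notin Q$ and $j\in Q$, and put $Q'=(Q\setminus\{j\})\cup\{i\}$. Then $Q'\le Q$. By (2.1) and (2.2),
$$|W^Q_{ij}(M)|=\frac{\det M[Q',Q]}{\det M[Q,Q]}$$
for every nonsingular TN matrix $M$. The matrix $T_n$ is the limit, as $n'\to\infty$, of the leading $n\times n$ block of $T_{n'}(\psi_+)\cdot CT_{n'}(\psi_-)^T$. Both factors are TN by (T6). Passing to the limit in Lemma 2.4 and using (2.16), we get
$$|W^Q_{ij}(T_n)|\le\det U[Q',Q]=|W^Q_{ij}(U)|\le2\rho^{\,j-i}.$$

Finally, let $i\in S$ and $j>i$, and take $Q=(S\setminus\{i\})\cup\{j\}$. We pass from $Q$ to $S$ by inserting $i$ and, if necessary, removing $j$. By (2.2) and Lemma 2.2(i), these moves multiply the modulus of the $(i,j)$ entry by at most $\beta$ and $\alpha$, respectively. Hence
$$|W^S_{ij}(T_n)|\le2\max(\lambda,\beta)\,\rho^{|i-j|}.$$
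This also holds for $j<i$, by reversing the indices, and for $j=i$, by Lemma 2.2(i). Summing over rows and columns and using Lemma 2.1, we obtain $\kappa_p(T_n)\le4\max(\lambda,\beta)\sigma_n(\rho)$. It remains to note that $\sigma_n(\rho)\le20\sigma_n(\omega)$. ∎

## 3 Examples

Lower bounds for $\kappa_p(M)$ describe errors that actually occur. Given $d\in\{0,1\}^n$ and $z\in\mathbb R^n$, take $x^*=sd$ and $q=s(e-d)-Mx^*$. For large $s>0$ we have $r(x^*+z)=(I-D+DM)z$. By Lemma 2.1, no constant smaller than $\kappa_p(M)$ is valid in (1.2) for all $x$ and $q$.

For $t\ge0$, let $F_n(t)$ be the upper triangular matrix with entries $t^{j-i}$ for $i\le j$. Let $F^{\rm o}_n(t)$ consist of its odd-numbered rows. We shall use
$$\|F_n(t)\|_p\ge\|F^{\rm o}_n(t)\|_p\ge\tfrac14\sigma_n(t).\tag{3.1}$$

To prove (3.1) for $t\le1$, note that $\sigma_m(t)\ge(m/n)\sigma_n(t)$ for $m\le n$. The sum of the entries of $F^{\rm o}_n(t)$ is therefore at least $\frac12\sum_{m=1}^n\sigma_m(t)\ge n\sigma_n(t)/4$. By Hölder's inequality this sum is at most $n\|F^{\rm o}_n(t)\|_p$.

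For $t>1$, select rows $1+k$ and columns $n-l$, where $k$ and $l$ are even and $0\le k,l\le(n-1)/2$. The resulting matrix $(t^{n-1-k-l})_{k,l}$ has rank one and the eigenvalue $\sum_kt^{n-1-2k}$. This sum contains every fourth term of $\sigma_n(t)$, starting with the largest. So it is at least $\sigma_n(t)/4$, and (3.1) follows.

**Example 3.1** This example completes the proofs of (1.5) and (1.6). Let
$$h=\sqrt{1+\theta^2}=\frac{\lambda+1}{2\sqrt\lambda},$$
so that $h+\theta=\sqrt\lambda$. Let $U_{\rm o}$ and $U_{\rm e}$ be the sums of $e_ie_{i+1}^T$ over odd and even $i<n$, respectively, and set
$$M_n=\Big(I+\frac\theta hU_{\rm o}\Big)\operatorname{diag}(h^{-1},h,h^{-1},h,\dots)\Big(I+\frac\theta hU_{\rm e}\Big).$$
This is a product of nonnegative bidiagonal matrices, so it is TN.

Starting at the diagonal, the odd rows of $M_n$ are $(1/h,\theta,\theta^2/h)$ and the even rows are $(h,\theta)$, truncated at column $n$. The matrix $|M_n^{-1}|$ has the same form with the parities exchanged. All row and column sums of both matrices are at most $\sqrt\lambda$. Hence $tM_n$, with $t=\sqrt{\alpha/\beta}$, satisfies (1.4) for every $p$.

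With $x_{n+1}=y_{n+1}=0$, the equation $y=M_nx$ reads
$$x_i=hy_i-\theta y_{i+1}\quad(i\text{ odd}),\qquad y_i=hx_i+\theta x_{i+1}\quad(i\text{ even}).$$
Let $S$ be the set of odd indices. These equations become $v_i=hu_i+(-1)^i\theta v_{i+1}$. Therefore
$$W^S(M_n)=h\,\Sigma F_n(\theta)\Sigma$$
for a diagonal matrix $\Sigma$ with entries $\pm1$. In the rows indexed by $S$, replacing $M_n$ by $tM_n$ divides the odd columns by $t$. From (3.1) and $h\ge\sqrt\lambda/2$ we obtain
$$\kappa_p(tM_n)\ge\tfrac14h\min(1,t^{-1})\,\sigma_n(\theta)\ge\tfrac18\min(\sqrt\lambda,\beta)\,\sigma_n(\theta).$$
Together with Theorem 2.2, this proves (1.5).

If $\theta<1$, the absolute sum of the first row of $W^S(tM_n)$ tends to
$$\frac{h(t^{-1}+\theta)}{1-\theta^2}=\frac{(\lambda+1)(\lambda-1+2\beta)}{6\lambda-\lambda^2-1}.$$
The matrix $I/\beta$ also satisfies (1.4), and $\kappa_\infty(I/\beta)=\max(1,\beta)$. Together with Theorem 2.3, this proves (1.6).

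For $M_n$ itself, (2.3) gives $H\le hF_n(\theta)$, with equality in the first row. So Theorem 2.1 is exact in the maximum norm:
$$\kappa_\infty(M_n)=\|H\|_\infty=h\,\sigma_n(\theta).$$
Table 1 lists some values of this formula.

**Table 1** $\kappa_\infty(M_n)$ in Example 3.1. The condition number of $M_n$ is at most $\lambda$.

| $\lambda$ | $\theta$ | $n=10$ | $n=100$ | $n=400$ |
|---|---|---|---|---|
| $4$ | $3/4$ | 4.72 | 5.00 | 5.00 |
| $3+2\sqrt2$ | $1$ | 14.1 | 141 | 566 |
| $25/4$ | $21/20$ | 18.2 | 3.78E3 | 8.67E9 |
| $9$ | $4/3$ | 83.8 | 1.56E13 | 4.73E50 |

**Example 3.2** This example shows that the order in (1.7) is attained. Let $\varphi(z)=t\exp(\gamma z)$, where $t=\sqrt{\alpha/\beta}$ and $\gamma=\frac12\log\lambda$. The matrices $T_n=T_n(\varphi)$ are TN, and $T_n^{-1}=T_n(1/\varphi)$. So they satisfy (1.4) for all $n$ and $p$.

Let $S$ be the set of odd indices. Then $T_n[S,S]$ is the upper triangular Toeplitz matrix with symbol $t\cosh(\gamma\sqrt z)$. The $m$th superdiagonal of its inverse has entries $t^{-1}(-1)^ms_m\gamma^{2m}$, where $\sec x=\sum_ms_mx^{2m}$. The partial fraction expansion of the secant gives
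$$s_m=2\Big(\frac2\pi\Big)^{2m+1}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^{2m+1}}\ge\Big(\frac2\pi\Big)^{2m},$$
because the sum equals $\pi/4$ for $m=0$ and exceeds $26/27$ for $m\ge1$. Thus $s_m\gamma^{2m}\ge\omega^{2m}$.

The matrix $T_n[S,S]^{-1}$ is a submatrix of the inverse in (1.2) at the vertex given by $S$, and its alternating signs do not affect its norm. By (3.1),
$$\kappa_p(T_n)\ge\frac{\sigma_{\lceil n/2\rceil}(\omega^2)}{4t}\ge\frac{\sigma_n(\omega)}{4t(1+\omega)}.$$
Hence, for the families in Theorem 2.4, the worst error constant is bounded if $\lambda<e^\pi$, has order $n$ if $\lambda=e^\pi$, and has order $\omega^n$ if $\lambda>e^\pi$.

For $t=1$ we have $H=F_n(\gamma)$, whose norm grows exponentially as soon as $\gamma>1$, although $\kappa_p(T_n)$ stays bounded for $\gamma<\pi/2$. So Theorem 2.1, while sharp in the worst case, can greatly overestimate the constant of an individual matrix.

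**Example 3.3** We compare Theorem 2.1 with (1.3). For $s>0$, the matrix $M=F_n(s)$ is both TN and an H-matrix. Here $H=M$, and the vertex $d=e_1$ shows that
$$\kappa_\infty(M)=\|H\|_\infty=\sigma_n(s).$$
The comparison matrix has symbol $(1-2sz)/(1-sz)$, so (1.3) gives the bound $1+s\,\sigma_{n-1}(2s)$. For $s=2/3$ the new bound is less than $3$, while (1.3) gives $2(4/3)^{n-1}-1$.

Next let $M=(s^{|i-j|})$ with $s=2/5$. It is TN, since
$$M=F_n(s)^T\operatorname{diag}(1,1-s^2,\dots,1-s^2)\,F_n(s).$$
For $n\ge7$ it is not an H-matrix, because $\tilde M$ is symmetric and $e^T\tilde Me<20/9-n/3<0$. So (1.3) does not apply. The inverse of $M$ is tridiagonal, with off-diagonal entries $-10/21$, interior diagonal entries $29/21$, and first and last diagonal entries $25/21$. Theorem 2.1 gives, for all $n\ge3$,
$$\frac73=\|M^{-1}\|_\infty\le\kappa_\infty(M)\le\frac{29}{21}+2\cdot\frac{10}{21}\cdot\frac{1+\frac25\cdot\frac{29}{21}}{1-\frac4{21}}<3.21.$$
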